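# Sequential Assignment of a Random Sequence with Unknown Distribution: When Relative Ranks Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential stochastic assignment problem of Derman, Lieberman and Ross, which contains optimal stopping and multiple selection, when the continuous distribution of the i.i.d. observations is unknown. We construct one rule that is based on relative ranks and depends only on the sample size. For every sample size and every vector of weights, its regret is within a constant factor of the regret of the optimal rule that knows the distribution. This holds under a mean–median condition on the truncations of the distribution, and the factor depends only on the constant in that condition. It is an absolute constant for log-concave distributions. For families closed under truncation, the condition is also necessary for rank-based rules to achieve a bounded factor. For smooth distributions, and weights that vary only away from the extreme positions, the factor tends to 2. When a fixed proportion of the sample is selected, no rule improves on 2 in the local minimax sense.

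Keywords: sequential stochastic assignment, optimal stopping, multisecretary problem, relative ranks, regret, value of information.

## 1 Introduction

**Background and problem formulation.** Independent random variables $X_1,\dots,X_n$, $n\ge2$, with a continuous distribution $G$ of finite mean, are revealed one at a time. There are $n$ positions with weights $w_1\ge\dots\ge w_n$. On arrival, $X_t$ must be placed irrevocably in a free position $\sigma_t$, which may depend on $X_1,\dots,X_t$ and on independent randomization. The assignment problem is:

(AP) find a rule $\sigma=(\sigma_1,\dots,\sigma_n)$ that maximizes $\mathrm E\sum_t w_{\sigma_t}X_t$.

The weights $(1,0,\dots,0)$ give optimal stopping. With $k$ ones followed by zeros we obtain the multisecretary problem of selecting $k$ observations.

In hindsight $X_t$ belongs in position $A_t$, its rank in the whole sample counted from the top. The regret of $\sigma$ and the *full information regret* are
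$$
\mathcal R_n[\sigma;w,G]:=\mathrm E\sum_{t=1}^n(w_{A_t}-w_{\sigma_t})X_t,\qquad \mathcal R_n^*(w,G):=\inf_\sigma\mathcal R_n[\sigma;w,G].
$$
Derman, Lieberman & Ross (1972) showed that the infimum is attained by a threshold rule that depends on $G$ but not on $w$. We ask when the dependence on $G$ can be dropped as well, at the cost of a constant factor.

Our starting point is Goldenshluger & Zeevi (2019). They showed that a suitably tuned stopping rule based on relative ranks nearly attains the full information rate on subclasses of the Gumbel and reverse-Weibull domains of attraction. The loss is a factor $\ln\ln\ln n$ or a power of $\ln n$. That rank-based stopping rules can keep moments of the selected rank bounded goes back to Chow et al. (1964) and Gianini & Samuels (1976). Stopping with an unrestricted unknown distribution is treated by Correa et al. (2019), and with a parametric one by Kim, Grebennikova & Perchet (2026).

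For selection of $k$ nonnegative values, Kleinberg (2005) gave a rank-based rule with relative regret $O(k^{-1/2})$. For a given $G$ the regret can be much smaller. It is bounded for known distributions of finite support (Arlotto & Gurvich 2019). It is logarithmic under smoothness assumptions when $k$ is proportional to $n$ (Lueker 1998; Bray 2019), and Bray obtains this order also when the distribution is learned. Other rates arise when the density vanishes or the support has gaps (Besbes, Kanoria & Kumar 2022; Zhang 2026).

For general weights, Albright & Derman (1972) found the first order asymptotics, and Lee & Jacobson (2011) studied rules that estimate $G$. Rank-based recursions appear in Chun & Sumichrast (2006) and Goldenshluger, Malinovsky & Zeevi (2020). Assadi, Balkanski & Paes Leme (2019) proved that the least expected value of $\sum_t|\sigma_t-A_t|$ for rank-based rules has order $n^{3/2}$. We know of no earlier comparison with $\mathcal R_n^*(w,G)$ that is uniform in $n$ and $w$.

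**Main contributions.**

1. We give an explicit rank-based rule $\hat\sigma$, with no tuning parameter, such that
$$
\mathcal R_n[\hat\sigma;w,G]\le C(L)\,\mathcal R_n^*(w,G)\qquad\text{for all } n,\ w \text{ and } G\in\mathcal M(L).
$$
The class $\mathcal M(L)$ is defined by one inequality between the mean and the median of each truncation of $G$. These classes contain all log-concave distributions, and they allow power tails and densities with zeros or poles. We also determine both regrets up to constants depending on $L$.

2. We prove a converse. Consider a family closed under truncation, on which rank-based rules are within a bounded factor of full information for the two problems of stopping at a large and at a small observation. Such a family lies in some $\mathcal M(L)$. Thus, on these families, if ranks suffice for stopping, then the single rule $\hat\sigma$ suffices for every assignment problem.

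3. For smooth $G$, and weights that vary only away from the extreme positions, the ratio of the two regrets tends to 2. In this regime $\hat\sigma$ is asymptotically optimal among rank-based rules. For selection of a fixed proportion of the sample, 2 is also a local minimax lower bound for all rules.

**Organization of the paper.** Section 2 defines the rule and states its distribution-free properties. The main results are in Section 3, and their scope is discussed in Section 4. Section 5 contains the proofs.

**Notation and conventions.** The relative and absolute ranks are $R_t=\sum_{s\le t}\mathbf 1(X_s\ge X_t)$ and $A_t=\sum_{s\le n}\mathbf 1(X_s\ge X_t)$. A rule is *rank-based* if $\sigma_t$ depends only on $R_1,\dots,R_t$ and on independent randomization.

Put $U_t=1-G(X_t)$ and $Q(u)=\inf\{x:G(x)\ge1-u\}$. The $U_t$ are uniform on $(0,1)$, $Q$ is strictly decreasing, and $X_t=Q(U_t)$ almost surely.

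For a *level* $k\in\{1,\dots,n-1\}$ we write
$$
p=\frac kn,\qquad \bar p=p\wedge(1-p),\qquad \delta_i=\bar p\wedge\sqrt{\bar p/i},\qquad \omega(\delta)=Q\big(p-\tfrac\delta2\big)-Q\big(p+\tfrac\delta2\big).
$$
At time $t$ there are $r=r_t=n-t+1$ free positions, and we set $\bar t=t\wedge r_t$. The $L_j$-norm of a random variable is $\|\cdot\|_j$. The symbol $C_j$ denotes constants that depend on $j$ only and may change from line to line.

## 2 The Proposed Assignment Rule

Let $V_1,\dots,V_n$ be uniform on $(0,1)$, independent of each other and of the data, and put
$$
W_t:=(R_t-V_t)/t .
$$
The $W_t$ are independent and uniform on $(0,1)$. The rule $\hat\sigma$ places $X_t$ in the $J_t$-th smallest free position, where $J_t$ is defined as follows.

*First half, $t\le n/2$.* Let $b_t=\lceil r/(2t)\rceil$. Then $J_t$ is the point of $\{b_t,\dots,r+1-b_t\}$ nearest to $\lceil rW_t\rceil$.

*Second half, $t>n/2$.* Let $k_t^-$ and $k_t^+$ be the smallest and largest free positions, and put
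$$
\alpha_t^-=\frac12\wedge\frac1r\ln^+\!\frac{n}{r\,k_t^-},\qquad
\alpha_t^+=\frac12\wedge\frac1r\ln^+\!\frac{n}{r\,(n+1-k_t^+)} .
$$
Then $J_t=1$ if $W_t\le\alpha_t^-$, $J_t=r$ if $W_t>1-\alpha_t^+$, and $J_t=\lceil rW_t\rceil$ otherwise.

The basic step matches the quantile of $X_t$ among the observations seen so far with the same quantile of the free positions. The first correction withholds extreme positions while the sample is small. The second speeds up the filling of an extreme position that has stayed free too long.

At level $k$, an observation should be placed among the first $k$ positions roughly when $U_t\le p$. The next result controls departures from this at all levels and all times.

**Proposition 1** *For every integer $j\ge1$, all $n$, $k$, $t$, and almost all $u\in(0,1)$,*
$$
\mathrm P\big\{\mathbf 1(\hat\sigma_t\le k)\ne\mathbf 1(U_t\le p)\,\big|\,U_t=u\big\}\le C_j\Big(1+\frac{|u-p|}{\delta_{\bar t}}\Big)^{-j}. \tag{1}
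$$

**Remark 1**

(i) The randomized ranks $W_t$ are used by Assadi, Balkanski & Paes Leme (2019), whose rule takes the free position nearest to $\lceil nW_t\rceil$. At one level, the uncorrected choice $\lceil rW_t\rceil$ accepts with probability equal to the remaining budget divided by the remaining time. This is the familiar re-solving principle of the multisecretary literature.

(ii) The two corrections produce the cap $\delta_{\bar t}\le\bar p$ in (1). This cap is what makes our results uniform up to the extreme positions.

Define the regret at level $k$ by
$$
\rho_k[\sigma;G]:=\mathrm E\sum_{t=1}^nX_t\big[\mathbf 1(A_t\le k)-\mathbf 1(\sigma_t\le k)\big],\qquad \rho_k^*(G):=\inf_\sigma\rho_k[\sigma;G].
$$
The following decomposition turns (1) into a regret bound.

**Proposition 2** *For every rule $\sigma$ and every $G$,*
$$
\mathcal R_n[\sigma;w,G]=\sum_{k=1}^{n-1}(w_k-w_{k+1})\rho_k[\sigma;G],\qquad \rho_k[\sigma;G]=\sum_{t=1}^n\ell_t-\Gamma, \tag{2}
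$$
*where, with $D_t=\mathbf 1(\sigma_t\le k)$, $T_t=\mathbf 1(A_t\le k)$ and $I_t=\mathbf 1(U_t\le p)$,*
$$
\ell_t=\mathrm E\,|X_t-Q(p)|\mathbf 1(D_t\ne I_t),\qquad \Gamma=\sum_{t=1}^n\mathrm E\,|X_t-Q(p)|\mathbf 1(T_t\ne I_t)\ge0 .
$$

## 3 Main Results

**A class of distributions.** A *truncation* of $G$ is the conditional law of $X_1$ given $a<U_1<b$, where $0\le a<b\le1$.

**Definition 1** *Let $L\ge1$. A continuous distribution $G$ with finite mean belongs to $\mathcal M(L)$ if*
$$
\int_0^1|Q(z+vh)-Q(z)|\,\mathrm dv\le L\,|Q(z+h/2)-Q(z)| \tag{3}
$$
*for all $z\in(0,1)$ and all $h$, of either sign, with $z+h\in[0,1]$.*

In words, seen from a cut point, the mean of a truncation is at most $L$ times as far away as its median. If $Q$ is locally absolutely continuous and $q=-Q'$, then (3) reads
$$
\Big|\int_z^{z+h}\frac{z+h-u}{h}\,q(u)\,\mathrm du\Big|\le L\,\Big|\int_z^{z+h/2}q(u)\,\mathrm du\Big| . \tag{4}
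$$

**Example 1** Every distribution with a log-concave density belongs to $\mathcal M(2)$. Indeed, $1/q$ is then positive and concave (Bobkov 1996). Hence $|z+h-u|\,q(u)$ does not increase as $u$ moves from $z$ to $z+h$, and (4) holds with $L=2$.

**Example 2** Suppose that $q$ lies between two positive multiples of
$$
u^{-1-\gamma_0}(1-u)^{-1-\gamma_1}\prod_{i=1}^m|u-u_i|^{a_i},\qquad \gamma_0,\gamma_1<1,\quad a_i>-1,
$$
with distinct $u_i\in(0,1)$. Then (4) holds for some $L$. On short intervals only one factor matters, and the bound follows by integrating a power. On intervals of length bounded below, the contribution of the far half to the left side is bounded above, and the integral on the right is bounded below. This example covers the beta distributions, and the Pareto and Student distributions with finite mean.

Condition (3) fails if the support has a gap. It also fails for tails at the edge of integrability, such as $1-G(x)\sim1/(x\ln^2x)$.

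**Regret bounds for all weights.** Put
$$
\Phi_{n,k}(G):=\sum_{i=1}^n\delta_i\,\omega(\delta_i).
$$

**Theorem 1 (order of the regret)** *There are positive constants $c$ and $C$, depending on $L$ only, such that for all $n\ge2$, all $w_1\ge\dots\ge w_n$ and all $G\in\mathcal M(L)$,*
$$
c\sum_{k=1}^{n-1}(w_k-w_{k+1})\Phi_{n,k}(G)\le\mathcal R_n^*(w,G)\le\mathcal R_n[\hat\sigma;w,G]\le C\sum_{k=1}^{n-1}(w_k-w_{k+1})\Phi_{n,k}(G).
$$

For log-concave $G$, concavity of $1/q$ gives $q(u)\asymp q(p)$ when $|u-p|\le\bar p/2$. Therefore, with absolute constants,
$$
\rho_k^*(G)\asymp\rho_k[\hat\sigma;G]\asymp\bar p\,q(p)\ln(1+n\bar p),\qquad 1\le k\le n-1. \tag{5}
$$
If instead $q(u)\asymp|u-\frac12|^a$ and $k=n/2$, the order is $n^{-a/2}$ for $-1<a<0$, $\ln n$ for $a=0$, and $1$ for $a>0$. The same rule attains all these rates.

**Remark 2** For $k=1$ we have $\delta_i=1/n$ for all $i\le n$. Propositions 1 and 2 then give, without assuming (3),
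$$
\rho_1[\hat\sigma;G]\le C_j\int_0^n|Q(y/n)-Q(1/n)|(1+y)^{-j}\,\mathrm dy .
$$
Let $G$ be fixed, with finite mean, in a domain of attraction with index $\gamma<1$ and scaling constants $a_n$. For large $j$ the integral is $O(a_n)$, by the Potter-type bounds in de Haan & Ferreira (2006, Appendix B.2). For $\gamma\le0$ this is the order of the lower bound in Theorem 4 of Goldenshluger & Zeevi (2019), with no logarithmic loss.

Since $\hat\sigma$ uses only ranks, the rewards need not be products.

**Corollary 1 (general rewards)** *Let position $k$ yield an integrable reward $f_k(X_t)$. Suppose that each $g_k=f_k-f_{k+1}$ is either constant, or strictly increasing with the law of $g_k(X_1)$ in $\mathcal M(L)$. Then the regret of $\hat\sigma$ relative to the best assignment in hindsight is at most $C(L)$ times the regret of any rule, including rules that know $G$ and $f_1,\dots,f_n$.*

An example is matching on the line to sites $y_1\ge\dots\ge y_n$, with $G$ log-concave and a cost $\chi(x-y_k)$ such that $\chi''$ lies between two positive constants.

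**When ranks suffice.** The next theorem shows that (3) is the exact condition for families closed under truncation.

**Theorem 2 (characterization)** *Let $\Sigma$ be a family of continuous distributions with finite mean that contains every truncation of each of its members. The following are equivalent.*

*(a) $\Sigma\subseteq\mathcal M(L)$ for some $L$.*

*(b) For some $C$, $\ \mathcal R_n[\hat\sigma;w,G]\le C\,\mathcal R_n^*(w,G)$ for all $n$, $w$ and $G\in\Sigma$.*

*(c) For some $C$, and for all $n$, $G\in\Sigma$ and $k\in\{1,n-1\}$, there is a rank-based rule $\sigma$ with $\rho_k[\sigma;G]\le C\rho_k^*(G)$. This rule may depend on $n$, $G$ and $k$.*

**The exact factor in the smooth case.**

**Theorem 3 (sharp asymptotics)** *Let $G$ be continuous with finite mean. Suppose that $q=-Q'$ exists and is continuous and positive in a neighborhood of a compact interval $\mathcal J\subset(0,1)$. Put $\kappa(p)=p(1-p)q(p)$.*

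*(i) As $n\to\infty$, uniformly over $k$ with $p=k/n\in\mathcal J$,*
$$
\rho_k^*(G)\sim\tfrac12\kappa(p)\ln n,\qquad \rho_k[\hat\sigma;G]\sim\inf_{\sigma\text{ rank-based}}\rho_k[\sigma;G]\sim\kappa(p)\ln n .
$$
*Moreover, $\mathcal R_n[\hat\sigma;w,G]/\mathcal R_n^*(w,G)\to2$ uniformly over nonconstant $w$ such that $w_k=w_{k+1}$ whenever $k/n\notin\mathcal J$.*

*(ii) If $k/n\to p_0\in\mathcal J$, then for every $\varepsilon>0$*
$$
\liminf_{n\to\infty}\ \inf_\sigma\ \sup_{H:\ |\mathrm dH/\mathrm dG-1|\le\varepsilon}\ \frac{\rho_k[\sigma;H]}{\rho_k^*(H)}\ge2,
$$
*where the infimum is over all rules.*

As a consequence we obtain the sharp asymptotics of the secretary ranking problem under Spearman's quadratic distance.

**Corollary 2 (sequential ranking)** *The minimum of $\mathrm E\sum_t(\sigma_t-A_t)^2$ over rank-based rules is $(\frac13+o(1))\,n^2\ln n$, and $\hat\sigma$ attains this asymptotic value.*

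## 4 Discussion

The two regrets have the same order because of a symmetry in time. An informed rule with $i$ observations still to come faces an uncertainty of order $\delta_i$ about the correct quantile threshold. A rank-based rule that has seen $i$ observations faces an uncertainty of the same order. Under (3), each costs about $\delta_i\omega(\delta_i)$. Ignorance therefore adds, at the start of the sequence, a loss comparable to the one that every rule suffers at the end. In the smooth case the two losses are asymptotically equal.

We have not optimized the constants in Theorem 1. The necessity statement in Theorem 2 concerns rank-based rules and uses closure under truncation. It does not say that (3) is necessary for one distribution taken alone, and it leaves open what rules that use numerical values can achieve outside $\mathcal M(L)$.

## 5 Auxiliary Results and Proofs

Consider the reflection that replaces $U_t$, $V_t$, $Q(u)$ and position $i$ by $1-U_t$, $1-V_t$, $-Q(1-u)$ and $n+1-i$. It preserves (3), commutes almost surely with $\hat\sigma$, and exchanges the levels $k$ and $n-k$. We may therefore assume $p\le1/2$ unless stated otherwise, so that $\delta_i=p\wedge\sqrt{p/i}$.

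### 5.1 Auxiliary results and facts

**Ranks.** The ordering of $U_1,\dots,U_{t-1}$ is independent of their order statistics and $U_t$. Hence $(W_1,\dots,W_{t-1})$ is independent of $(U_t,W_t)$. Given $U_t=u$, the variable $R_t-1$ is binomial with parameters $t-1$ and $u$. Given $R_t=i$, the variable $U_t$ has the $\mathrm{Beta}(i,t+1-i)$ law.

**Moment inequalities.** Let $M$ be a martingale started at zero, with increments bounded by $a$ and predictable quadratic variation $\langle M\rangle$. By Burkholder (1973, Theorem 21.1),
$$
\|M\|_{2j}\le C_j\big(\|\langle M\rangle\|_j^{1/2}+a\big). \tag{6}
$$
By Hoeffding (1963, Theorem 4), the even central moments of a hypergeometric variable are at most those of the corresponding binomial variable.

**Consequences of (3).**

**Lemma 1** *Let $Q$ satisfy (3), let $0<\delta\le p\le1/2$, and put $\beta=\log_{3/2}(4L)$.*

*(i) For $y\ge1$,*
$$
\int_{(0,1)\cap[p-y\delta,\,p+y\delta]}|Q(u)-Q(p)|\,\mathrm du\le4L^2y^{1+\beta}\delta\,\omega(\delta).
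$$

*(ii) For $K\ge1$ and $\varepsilon\in(0,1)$ there is $c=c(L,K,\varepsilon)>0$ such that $|Q(u)-Q(z)|\ge c\,\omega(\delta)$ whenever $u,z\in(0,1)$, $|z-p|\le K\delta$ and $|u-z|\ge\varepsilon\delta$.*

*Proof.* Write $g_z(h)=|Q(z+h)-Q(z)|$. Apply (3) with $2h$ in place of $h$, and restrict the integral to $v\ge3/4$. This gives
$$
g_z(3h/2)\le4L\,g_z(h)\qquad\text{if } z+2h\in[0,1]. \tag{7}
$$

(i) The part of the integration range on one side of $p$ has endpoints $p$ and $p+h$, with $\delta\le|h|\le y\delta$. By (3) it contributes at most $L|h|\,g_p(h/2)$. Iterating (7) gives $g_p(h/2)\le4Ly^\beta g_p(\pm\delta/2)$, where the sign is that of $h$. Add the two sides.

(ii) Applying (7) twice gives $g_z(2h)\le16L^2g_z(h)$ if $z+3h\in[0,1]$. So the increments of $Q$ over two adjacent intervals of length $h$, both at distance at least $h$ from $\{0,1\}$, differ by a factor of at most $16L^2$.

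Take the interval of length $\varepsilon\delta$ that starts at $z$ and points toward $u$, and let $I$ be its middle third. The convex hull of $I$ and $[p-\delta/2,p+\delta/2]$ has length at most $2(K+1)\delta$. Its distance from $\{0,1\}$ is at least $\varepsilon\delta/3$. Cover it by cells of a grid of mesh $h=\varepsilon\delta/10$. The number of cells is bounded in terms of $K$ and $\varepsilon$, so all their increments are comparable. One cell lies in $I$, and the increments sum to at least $\omega(\delta)$. ∎

### 5.2 Proofs

**Proof of Proposition 1.** There are five steps after some preparation.

$0^0$. Let $m_t$ be the number of free positions among $1,\dots,k$ just before step $t$, and put $x_t=m_t/r_t$. Almost surely $D_t=\mathbf 1(W_t\le\pi_t)$, where $\pi_t$ is the following function of $W_1,\dots,W_{t-1}$.

For $t\le n/2$ we have $\pi_t=0$ if $m_t<b_t$, $\pi_t=1$ if $m_t\ge r+1-b_t$, and $\pi_t=x_t$ otherwise. Since $x_t\le2p$ in the first half,
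$$
|\pi_t-x_t|\le x_t\wedge\frac1{2t}\le\sqrt{\frac pt},\qquad \pi_t\le4p,\qquad \pi_t=0\ \text{ if }\ t<\frac1{4p}. \tag{8}
$$

For $t>n/2$ we have $\pi_t=x_t$ if $m_t\in\{0,r\}$, and $\pi_t=\alpha_t^-\vee(x_t\wedge(1-\alpha_t^+))$ otherwise. Hence
$$
|\pi_t-x_t|\le\alpha_t^-+\alpha_t^+,\qquad \pi_t\ge x_t\wedge\tfrac12,\qquad \pi_t\ge\alpha_t^-\ \text{ if }\ m_t\ge1 . \tag{9}
$$

Finally, $x_1=p$, and for $t<n$
$$
x_{t+1}=x_t+\frac{x_t-D_t}{n-t}. \tag{10}
$$

$1^0$. We bound $\alpha_t^\pm$. In this step the level $k$ is arbitrary. By (9) and (10), $x_t\wedge\frac12$ is a supermartingale for $t>n/2$. Its initial value is at most $2k/n$. Thus $\mathrm P\{m_t\ge1\}\le4rk/n$.

The event $\{m_t\ge1\}$ equals $\{k_t^-\le k\}$. It follows that $\mathrm P\{\ln(n/(rk_t^-))\ge y\}\le4e^{-y}$ for $y>0$. Together with reflection, this yields
$$
\|\alpha_t^\pm\|_j\le C_j/r. \tag{11}
$$

$2^0$. Let $M_t=\sum_{s<t}(\pi_s-D_s)/(n-s)$. This is a martingale whose increments up to time $t$ are bounded by $1/r_t$. Summing (10) and using (8), (9) and (11), we get
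$$
\|x_t-p-M_t\|_j\le4\sqrt{p/n}+C_j/r. \tag{12}
$$
We claim that for every $j$
$$
\|\pi_t\|_j\le C_j(p+1/r),\qquad \|x_t-p\|_j\le C_j\big(\sqrt{p/r}+1/r\big). \tag{13}
$$
The first inequality holds for $j=1$ by (8), (9), (11), (12) and $\mathrm EM_t=0$. If it holds for some $j$ and all $t$, then
$$
\|\langle M\rangle_t\|_j\le\sum_{s<t}\frac{\|\pi_s\|_j}{(n-s)^2}\le C_j\Big(\frac pr+\frac1{r^2}\Big).
$$
Now (6) and (12) give the second inequality for $2j$. Then (8), (9) and (11) give the first for $2j$. Induction proves (13).

$3^0$. We show that for every $j$ and $t>n/2$
$$
\mathrm P\{m_t\ge1\}\le C_j(rp)^j. \tag{14}
$$
Put $d=4j$ and $r_*=\lfloor e^{-d}/p\rfloor$. If $r>r_*$ or $r_*<d$, then $rp$ is bounded below in terms of $j$, and (14) is trivial. Assume therefore that $r_*\ge d$. All steps with $r\le r_*$ lie in the second half, because $p\ge1/n$.

Suppose that $d\le r\le r_*$ and $m_t\ge1$. Then $n/(rk_t^-)\ge1/(rp)\ge e^d$, so (9) gives
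$$
\pi_t\ge\frac12\wedge\frac{m_t\vee d}{r}\ge\frac{m_t+d}{4r}.
$$
Let $F(m)=m(m+1)\cdots(m+d-1)$. Then $F(0)=0$, and $F(m)-F(m-1)=dF(m)/(m+d-1)$ for $m\ge1$. Consequently
$$
\mathrm EF(m_{t+1})\le(1-j/r)\,\mathrm EF(m_t),\qquad d\le r\le r_* .
$$
At the step where $r=r_*$, (13) gives $\mathrm EF(m_t)\le C_j$. For $d\le r\le r_*$ we obtain
$$
\mathrm P\{m_t\ge1\}\le C_j\prod_{i=r+1}^{r_*}\Big(1-\frac ji\Big)\le C_j\Big(\frac{r+1}{r_*+1}\Big)^j\le C_j(rp)^j .
$$
The case $r<d$ follows from the case $r=d$, since $m_t$ is nonincreasing.

$4^0$. We deduce that for all $t$ and $j$
$$
\|\pi_t-p\|_j\le C_j\,\delta_{\bar t}. \tag{15}
$$
For $t\le n/2$ this follows from (8) and (13), because $1/r\le2\sqrt{p/n}$. For $t>n/2$ we have $\bar t=r$. If $rp\ge1$, use (9), (11) and (13). If $rp<1$, note that $\pi_t=0$ on $\{m_t=0\}$. By (13) and (14),
$$
\|\pi_t\|_j\le\|\pi_t\|_{2j}\,\mathrm P\{m_t\ge1\}^{1/(2j)}\le C_j\,r^{-1}\cdot rp=C_j\,p .
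$$

$5^0$. Write $\delta=\delta_{\bar t}$ and $y=|u-p|/\delta$. We may assume $y>1$.

If $t<1/(4p)$, then $\delta=p$, so $u>p$. Also $\pi_t=0$, and the probability in (1) is zero.

If $t\ge1/(4p)$, then $p/t\le4\delta^2$ and $1/t\le4\delta$. Conditionally on $U_t=u$, inequality (6) for the binomial law gives
$$
\|W_t-u\|_{2j}\le C_j\big(\sqrt{u/t}+1/t\big)\le C_j\,\delta\sqrt{1+y}.
$$
The event in (1) implies $y\delta\le|W_t-u|+|\pi_t-p|$. Since $\pi_t$ is independent of $U_t$, Markov's inequality and (15) bound its probability by $C_j(\sqrt{1+y}/y)^{2j}$. This proves (1). ∎

**Proof of Proposition 2.** The first identity is summation by parts. For the second, use $\sum_tT_t=\sum_tD_t=k$ to write
$$
\sum_tX_t(T_t-D_t)=\sum_t(X_t-Q(p))(I_t-D_t)-\sum_t(X_t-Q(p))(I_t-T_t).
$$
For $D\in\{0,1\}$ we have $(X_t-Q(p))(I_t-D)=|X_t-Q(p)|\mathbf 1(D\ne I_t)$. ∎

**Proof of Theorem 1.** By (2) it suffices to treat one level.

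$1^0$. *Upper bound.* By Proposition 1,
$$
\ell_t\le C_j\int_0^1|Q(u)-Q(p)|\big(1+|u-p|/\delta_{\bar t}\big)^{-j}\mathrm du .
$$
Take $j>\beta+1$, and split the integral according to the dyadic size of $|u-p|/\delta_{\bar t}$. Lemma 1(i) gives $\ell_t\le C(L)\,\delta_{\bar t}\,\omega(\delta_{\bar t})$. Each value of $\bar t$ occurs at most twice, so $\rho_k[\hat\sigma;G]\le2C(L)\Phi_{n,k}(G)$.

$2^0$. *The required budget cannot be predicted.* Let $\sigma$ be any rule. Put $i_0=\lceil1/(4p)\rceil$ and $i_1=\lfloor n/2\rfloor$. Then $i_0\le i_1$ and $i_0\le1/p$. Fix $r$ with $i_0\le r\le i_1$, and set
$$
Y=\sum_{t>n-r}T_t,\qquad m=\sum_{t>n-r}D_t,\qquad B=\sum_{t>n-r}(I_t-p),\qquad N=\sum_{t=1}^nI_t .
$$
Note that $m=k-\sum_{t\le n-r}D_t$ does not depend on the last $r$ observations.

Given the order statistics, the last $r$ observations form a simple random sample, and $Y$ has conditional mean $rp$. The covariance formula for sampling without replacement gives
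$$
\mathrm E[YB]=\frac{r(n-r)}{n-1}\Big(\frac{\mathrm E(k\wedge N)}n-p^2\Big).
$$
Put $v=\operatorname{var}N=k(1-p)\ge\frac12$. Then $\mathrm E(k\wedge N)=k-\frac12\mathrm E|N-k|\ge k-\frac12\sqrt v$. The bracket is thus at least $(v-\frac12\sqrt v)/n\ge p/8$, and $\mathrm E[YB]\ge rp/16$.

Let $Y'$ be the value of $Y$ after the last $r$ observations are replaced by independent copies. Then $Y'$ is independent of $B$, and $\mathrm EB^2\le rp$. The Cauchy–Schwarz inequality gives
$$
\mathrm E(Y-Y')^2\ge rp/256 .
$$
Since $Y$ is hypergeometric and $rp\ge1/4$,
$$
\mathrm E(Y-Y')^4\le16\,\mathrm E(Y-rp)^4\le16\big(rp+3(rp)^2\big)\le112(rp)^2 .
$$
Apply the Paley–Zygmund inequality to $(Y-Y')^2$, and use the fact that $(Y,m)$ and $(Y',m)$ have the same law. For an absolute constant $c_0\in(0,1)$ we obtain
$$
\mathrm P\{|Y-m|\ge c_0\sqrt{rp}\}\ge2c_0 . \tag{16}
$$

$3^0$. *Counting mistakes.* Let $U_{(1)}<\dots<U_{(n)}$ be the ordered $U_t$, and put $Z=(U_{(k)}+U_{(k+1)})/2$. The beta moments give $\mathrm E(Z-p)^2\le3k/n^2=3\delta_n^2$. Hence the event $\Omega=\{|Z-p|\le K\delta_n\}$, with $K=\sqrt{3/c_0}$, has probability at least $1-c_0$.

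Let $e_i=\mathrm P(\{D_t\ne T_t\}\cap\Omega)$, where $t=n-i+1$. The number of mistakes in the last $r$ steps is at least $|Y-m|$. So (16) implies
$$
\sum_{i=1}^re_i\ge c_0^2\sqrt{rp}\ge\frac{c_0^2}2\sum_{i=1}^r\delta_i,\qquad i_0\le r\le i_1 . \tag{17}
$$

$4^0$. *The cost of the mistakes.* Since $T_t=\mathbf 1(U_t<Z)$ and $\sum_t(T_t-D_t)=0$,
$$
\rho_k[\sigma;G]=\sum_t\mathrm E\,|Q(U_t)-Q(Z)|\mathbf 1(D_t\ne T_t).
$$
Let $Z_t$ be the $k$-th smallest of the $U_s$ with $s\ne t$. It is independent of $U_t$, and $|U_t-Z_t|\le2|U_t-Z|$. Thus $\mathrm P\{|U_t-Z|<\eta\}\le4\eta$ for every $\eta>0$.

Apply Lemma 1(ii) with $\delta=\delta_i\ge\delta_n$ and $\varepsilon=c_0^2/16$. This gives
$$
\rho_k[\sigma;G]\ge c(L)\sum_{i=1}^{i_1}\omega(\delta_i)\Big(e_i-\frac{c_0^2}4\delta_i\Big).
$$
The sequence $\omega(\delta_i)$ is nonincreasing, and it is constant for $i\le i_0$. Summation by parts and (17) therefore yield $\sum_{i\le i_1}\omega(\delta_i)(e_i-c_0^2\delta_i/2)\ge0$. Hence
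$$
\rho_k[\sigma;G]\ge\frac{c(L)c_0^2}4\sum_{i=1}^{i_1}\delta_i\,\omega(\delta_i)\ge\frac{c(L)c_0^2}{12}\,\Phi_{n,k}(G).
$$
The last step holds because the terms are nonincreasing and $i_1\ge n/3$. ∎

**Proof of Corollary 1.** The total reward equals $\sum_tf_n(X_t)+\sum_k\sum_tg_k(X_t)\mathbf 1(\sigma_t\le k)$. The assignment $\sigma_t=A_t$ maximizes all the inner sums at once. So the regret is the sum, over nonconstant $g_k$, of the level-$k$ regrets for the sequences $(g_k(X_t))_t$. Each of these sequences has the same ranks and carries the same information as $(X_t)_t$. Apply the two bounds of Theorem 1 at each level. ∎

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c), with $C\ge1$.

$1^0$. Fix $G\in\Sigma$, and $z$ and $h\ne0$ as in (3). Let $V$ be uniform on $(0,1)$. Let $Y$ be the multiple of $|Q(z+Vh)-Q(z)|$ that has mean one, and put $S(x)=\mathrm P\{Y>x\}$.

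The law of $Q(z+Vh)$ is a truncation of $G$. Consider it at level $1$ if $h>0$, and at level $n-1$ if $h<0$. In both cases the regret is a fixed positive multiple of $\mathrm EY_\tau-\mathrm E\min_tY_t$. Here the $Y_t$ are independent copies of $Y$, and $\tau$ is the time at which position $1$, respectively position $n$, is filled.

Let $v_n$ be the infimum of $\mathrm EY_\tau$ over all stopping times. By (c) and $C\ge1$, some rank-based $\tau$ satisfies $\mathrm EY_\tau\le Cv_n$.

Take $n=2m$. The event $\{\tau\le m\}$ is independent of $\min_{t\le m}Y_t$ and of $Y_{m+1},\dots,Y_{2m}$. Therefore
$$
\mathrm P\{Y_\tau>x\}\ge\mathrm P\{\tau\le m\}S(x)^m+\mathrm P\{\tau>m\}S(x)^m=S(x)^m .
$$
On the other hand, $v_2=\mathrm E(Y\wedge1)$. Stopping at the first value not exceeding $y$, or else at the last value, shows that $v_{2m}\le y+S(y)^{2m-1}$. Thus, for all $x,y>0$ and $m\ge1$,
$$
1\le C\int_0^1S(u)\,\mathrm du,\qquad xS(x)^m\le C\big(y+S(y)^{2m-1}\big). \tag{18}
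$$

$2^0$. Suppose that (a) fails. Then there is a sequence of such functions $S_i$, and numbers $\varepsilon_i\to0$, with $S_i(\varepsilon_i)\le1/2$. By Helly's theorem, a subsequence converges to a nonincreasing function $S_\infty$ at its continuity points. The limit satisfies (18) whenever $x$ and $y$ are continuity points.

Put $b=S_\infty(0+)$. Then $b\le1/2$, and $b>0$ by the first inequality in (18). Letting $y\downarrow0$ in the second gives $xS_\infty(x)^m\le Cb^{2m-1}$. Take $m$-th roots and let $m\to\infty$ to get $S_\infty(x)\le b^2$. Letting $x\downarrow0$ yields $b\le b^2$, a contradiction. ∎

**Proof of Theorem 3.** Write $q=q(p)$ and $\kappa=\kappa(p)$. All estimates are uniform in $p\in\mathcal J$.

$1^0$. Suppose that an event $E$ satisfies $\mathrm P(E\mid U_t=u)\le C(1+|u-p|\sqrt i)^{-4}$. Then, as $i\to\infty$,
$$
\mathrm E|X_t-Q(p)|\mathbf 1_E=q\,\mathrm E|U_t-p|\mathbf 1_E+o(1/i)=O(1/i). \tag{19}
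$$
To see this, linearize $Q$ on a small fixed neighborhood of $p$. The complement contributes $O(i^{-2})$, because $Q$ is integrable.

We have $T_t=\mathbf 1(U_t<Z_t)$ and $\mathrm E(Z_t-p)^4=O(n^{-2})$. So (19) applies to $\{T_t\ne I_t\}$ with $i=n$, and $\Gamma=O(1)$. By (2) it remains to study $\sum_t\ell_t$.

$2^0$. *Upper bound with full information.* Place $X_t$ in the $\lceil rU_t\rceil$-th free position. Then $D_t=\mathbf 1(U_t\le x_t)$, where $x_t$ is again the proportion of free positions that do not exceed $k$. The resulting permutation is uniform, so $rx_t$ is hypergeometric. Thus (19) applies with $i=r$, and
$$
\mathrm E|U_t-p|\mathbf 1(D_t\ne I_t)=\tfrac12\mathrm E(x_t-p)^2\le\frac{p(1-p)}{2r}.
$$
This one rule has regret at most $(\frac12+o(1))\kappa\ln n$ at all the levels considered.

$3^0$. *Upper bound for $\hat\sigma$.* We have $\mathrm E(U_t\mid W_t=v)=\lceil tv\rceil/(t+1)$ and $\int_0^\pi\lceil tv\rceil\mathrm dv=\frac12(t\pi^2+\pi)+O(1/t)$. Hence
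$$
\mathrm E|U_t-p|\mathbf 1(D_t\ne I_t)=\mathrm E(U_t-p)D_t+\frac{p^2}2=\frac{\mathrm E(\pi_t-p)^2}2+\frac{\mathrm E\,\pi_t(1-\pi_t)}{2(t+1)}+O(t^{-2}).
$$
By (15), $\mathrm E\,\pi_t(1-\pi_t)=p(1-p)+O(\bar t^{-1/2})$. It follows that $\mathrm EM_t^2\le p(1-p)/r+O(r^{-3/2})$. Also, (8), (9), (11) and (12) give $\|\pi_t-p-M_t\|_2=O(1/\bar t+n^{-1/2})$.

Each of the first two terms on the right therefore sums over $t$ to at most $\frac12p(1-p)\ln n+O(1)$. By Proposition 1, (19) applies with $i=\bar t$. Thus $\rho_k[\hat\sigma;G]\le(1+o(1))\kappa\ln n$.

$4^0$. *The second half, for any rule.* We use a martingale multiplier, in the spirit of the duality of Brown, Smith & Sun (2010). Let
$$
\varphi(\lambda)=\mathrm E(X_1-Q(p)-\lambda)^+-\mathrm E(X_1-Q(p))^++\lambda p .
$$
Then $|\varphi(\lambda)|\le|\lambda|$, and $\varphi(\lambda)\sim\lambda^2/(2q)$ as $\lambda\to0$. For $t>n/2$ put
$$
\lambda_t=q\sum_{n/2<s<t}\frac{I_s-p}{n-s}.
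$$
We have $\mathrm E\lambda_t^2\le q^2p(1-p)(r^{-1}+r^{-2})$ and $\mathrm E\lambda_t^4=O(r^{-2})$. Hence $\sum_{t>n/2}\mathrm E\varphi(\lambda_t)\le(\frac12+o(1))\kappa\ln n$.

The inequality $(X_t-Q(p))D_t\le(X_t-Q(p)-\lambda_t)^++\lambda_tD_t$ gives
$$
\ell_t\ge-\mathrm E\varphi(\lambda_t)-\mathrm E\lambda_t(D_t-p).
$$
Now $\sum_{t>s}(D_t-p)=-\sum_{t\le s}(D_t-p)$, and $I_s$ is independent of $D_1,\dots,D_{s-1}$. With $\epsilon_s=\mathrm P\{D_s\ne I_s\}$ we obtain
$$
-\sum_{t>n/2}\mathrm E\lambda_t(D_t-p)=q\sum_{n/2<s<n}\frac{\mathrm E(I_s-p)D_s}{n-s}\ge q\sum_{n/2<s<n}\frac{p(1-p)-\epsilon_s}{n-s}.
$$
Since $|Q(u)-Q(p)|\ge c|u-p|$ on $(0,1)$ for some $c>0$, we have $\ell_s\ge c\,\epsilon_s^2/4$. Put $\Lambda=\sum_{t>n/2}\ell_t$. The Cauchy–Schwarz inequality now yields $\Lambda\ge(\frac12-o(1))\kappa\ln n-O(\sqrt\Lambda)$, and so
$$
\sum_{t>n/2}\ell_t\ge\big(\tfrac12-o(1)\big)\kappa\ln n . \tag{20}
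$$

$5^0$. *The first half, for rank-based rules.* Here $D_t$ is a function of $R_t$ and of variables independent of $(U_t,R_t)$. With $B_i\sim\mathrm{Beta}(i,t+1-i)$, this gives
$$
\ell_t\ge\frac1t\sum_{i=1}^t\min\big\{\mathrm E(Q(B_i)-Q(p))^+,\ \mathrm E(Q(p)-Q(B_i))^+\big\}.
$$
Let $t\to\infty$ and $(i-tp)/\sqrt{tp(1-p)}\to y$. Then $(B_i-p)\sqrt{t/(p(1-p))}$ converges in law to $y+\xi$, where $\xi$ is standard normal. Fatou's lemma, along any sequence of values $p\in\mathcal J$, gives
$$
\liminf_{t\to\infty}\frac{t\,\ell_t}\kappa\ge\int_{-\infty}^\infty\mathrm E(\xi-|y|)^+\mathrm dy=\frac12 .
$$
Thus $\sum_{t\le n/2}\ell_t\ge(\frac12-o(1))\kappa\ln n$. Steps $1^0$–$5^0$ and (2) prove (i).

$6^0$. *Proof of (ii).* Let $\psi\not\equiv0$ be continuous on $[0,1]$ with integral zero, and put $\Psi(u)=\int_0^u\psi$. For $|\theta|\le\theta_0$ let $G_\theta$ be the law of $Q(U)$, where $U$ has density $1+\theta\psi$.

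For small $\theta_0$ these laws lie in the stated neighborhood of $G$. They have bounded first absolute moments. Near $p_0$ their quantile derivatives have common bounds and a common modulus of continuity. So steps $1^0$, $2^0$ and $4^0$ hold uniformly in $\theta$.

The upper $p$-quantile of $G_\theta$ is $Q(u_\theta)$, where $u_\theta+\theta\Psi(u_\theta)=p$. Given the past and the randomization, let $a_t$ be the Lebesgue measure of the set of values of $U_t$ for which $D_t=1$. Among sets of this measure, the interval $(0,a_t)$ maximizes the integral of $Q$. Therefore, under $G_\theta$,
$$
\ell_t\ge(1-\theta_0\sup|\psi|)\,\mathrm E_\theta\int_{u_\theta}^{a_t}\big(Q(u_\theta)-Q(u)\big)\,\mathrm du\ge(1-\eta)\,\frac q2\,\mathrm E_\theta(\tilde a_t-u_\theta)^2 .
$$
Here $\tilde a_t$ is the projection of $a_t$ onto the range of $\theta\mapsto u_\theta$, and $\eta\to0$ as $\theta_0\to0$.

Give $\theta$ a smooth prior density that vanishes at $\pm\theta_0$ and has finite Fisher information $\mathcal I_0$. One observation has Fisher information $\mathcal I(\theta)=\int\psi^2/(1+\theta\psi)$. The van Trees inequality (Gill & Levit 1995) states that
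$$
\mathrm E(\tilde a_t-u_\theta)^2\ge\frac{(\mathrm E\,\partial_\theta u_\theta)^2}{(t-1)\,\mathrm E\,\mathcal I(\theta)+\mathcal I_0},
$$
where the expectations include the prior. In our case $\partial_\theta u_\theta=-\Psi(u_\theta)/(1+\theta\psi(u_\theta))$.

Sum over $t\le n/2$, add (20), and divide by $\ln n$. As $n\to\infty$ and then $\theta_0\to0$, the resulting lower bound on the average regret tends to
$$
\frac{q(p_0)\,\Psi(p_0)^2}{2\int\psi^2}+\frac{\kappa(p_0)}2 .
$$
Under the same limits, $\sup_\theta\rho_k^*(G_\theta)/\ln n\to\kappa(p_0)/2$. Finally let $\psi$ tend in $L_2$ to $\mathbf 1(u\le p_0)-p_0$. Then $\Psi(p_0)^2/\int\psi^2\to p_0(1-p_0)$, and (ii) follows. ∎

**Proof of Corollary 2.** Let $G$ be uniform on $(0,1)$ and $w_k=-k$. Given all the ranks, $U_t$ has mean $A_t/(n+1)$. Since $\sigma$ and $A$ are both permutations, every rank-based rule satisfies
$$
\sum_{k=1}^{n-1}\rho_k[\sigma;G]=\frac{\mathrm E\sum_t(A_t-\sigma_t)A_t}{n+1}=\frac{\mathrm E\sum_t(\sigma_t-A_t)^2}{2(n+1)} .
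$$
Apply Theorem 3(i) with $\mathcal J=[\eta,1-\eta]$. The remaining levels contribute a nonnegative amount, which for $\hat\sigma$ is $O(\eta\,n\ln n)$ by (5). Let $\eta\to0$ and use $\int_0^1p(1-p)\,\mathrm dp=1/6$. ∎

## References

Albright, S. C. and Derman, C. (1972). Asymptotic optimal policies for the stochastic sequential assignment problem. *Management Science* **19**, 46–51.

Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**, 231–260.

Assadi, S., Balkanski, E. and Paes Leme, R. (2019). Secretary ranking with minimal inversions. *Advances in Neural Information Processing Systems* **32**. arXiv:1811.06444.

Besbes, O., Kanoria, Y. and Kumar, A. (2022). Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24**, 35–48.

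Bray, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

Brown, D. B., Smith, J. E. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* **58**, 785–801.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

Chow, Y. S., Moriguti, S., Robbins, H. and Samuels, S. M. (1964). Optimal selection based on relative rank. *Israel J. Math.* **2**, 81–90.

Chun, Y. H. and Sumichrast, R. T. (2006). A rank-based approach to the sequential selection and assignment problem. *European J. Oper. Res.* **174**, 1338–1344.

Correa, J., Dütting, P., Fischer, F. and Schewior, K. (2019). Prophet inequalities for i.i.d. random variables from an unknown distribution. *Proc. ACM Conference on Economics and Computation.* arXiv:1811.06114.

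Derman, C., Lieberman, G. J. and Ross, S. M. (1972). A sequential stochastic assignment problem. *Management Science* **18**, 349–355.

Gianini, J. and Samuels, S. M. (1976). The infinite secretary problem. *Ann. Probab.* **4**, 418–432.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Goldenshluger, A., Malinovsky, Y. and Zeevi, A. (2020). A unified approach for solving sequential selection problems. *Probab. Surv.* **17**, 214–256.

Goldenshluger, A. and Zeevi, A. (2019). Optimal stopping of a random sequence with unknown distribution. Manuscript, March 11, 2019.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory. An Introduction.* Springer, New York.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Kim, J., Grebennikova, A. and Perchet, V. (2026). Asymptotically optimal learning for parametric prophet inequalities. arXiv:2606.26893.

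Kleinberg, R. (2005). A multiple-choice secretary algorithm with applications to online auctions. *Proc. 16th ACM–SIAM Symposium on Discrete Algorithms*, 630–631.

Lee, A. J. and Jacobson, S. H. (2011). Sequential stochastic assignment under uncertainty: estimation and convergence. *Stat. Inference Stoch. Process.* **14**, 21–46.

Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. *J. Algorithms* **29**, 277–305.

Zhang, J. (2026). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.
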